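# Reusing Memory on Demand: An Exact Cutoff Criterion for Lock-Free Data Structures with Monotone Reclamation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory reuse is a main source of complexity in the verification of lock-free data structures. Known reductions limit reuse under sufficient conditions. They either forbid comparisons of dangling pointers, or they require all ABAs to be harmless and still explore unboundedly many reallocations of one address.

We give exact reductions. They hold under sequential consistency for every *monotone* reclamation specification, a class that contains hazard pointers and epoch-based reclamation. First, if a program has no use-after-free, then a computation with $r$ ABAs can be mimicked with at most $r$ reallocations, whether or not the ABAs are harmless. Second, for a relation we call *covering*, the computations with at most $k$ reallocations cover all computations if and only if they cover those with at most $k+1$. For $k=0$, a check involving a single reallocation thus justifies a verification with none. We show that the similarity relation of Meyer and Wolff admits no such criterion. We establish our criterion with $k=0$ for Michael&Scott's queue and for the optimized Treiber stack, both with hazard pointers. The earlier reductions do not apply to the unmodified code of this stack.

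## 1 Introduction

Lock-free data structures let threads read nodes that other threads are removing. Without a garbage collector, they therefore hand removed nodes to a safe memory reclamation (SMR) algorithm, such as hazard pointers (HP) [Michael 2002] or epoch-based reclamation (EBR) [Fraser 2004]. The algorithm frees the nodes later, and the allocator may then return their addresses again. A dangling pointer can thus compare equal to a pointer to a new node. This is called an ABA. Accounting for ABAs is expensive for verification tools, so one wants to know how much reuse an analysis has to consider.

Meyer and Wolff [2019] showed that one reusable address is enough under three hypotheses: the program has no pointer races, its ABAs are harmless, and the SMR specification supports elision. That address may still be reallocated any number of times. Later, Meyer and Wolff [2020] removed reuse altogether, at the price of treating equality tests on dangling pointers as errors. Typical HP code performs such tests and has to be transformed first. Both theorems give only sufficient conditions, and neither helps once a program has an ABA that changes its behavior.

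In this paper we introduce reuse only when the program observes it. Every allocation receives a new address. When a later comparison needs two addresses to be equal, we identify them in retrospect, provided the past computation allows it. For monotone SMR specifications and programs without use-after-free, this is sound and complete, with no hypothesis on ABAs. Each step identifies at most one pair of addresses. From this we derive a necessary and sufficient criterion for $k$ reallocations to cover all computations.

We make the following contributions, all for monotone specifications:

- §4.4 shows that reuse on demand preserves finite and infinite traces, and proves the cutoff criterion,
- §4.5 shows that every cutoff occurs and that covering cannot be weakened to similarity,
- §4.6 extends the results to optimistic reads through dangling pointers, and
- §5 proves cutoff zero for two data structures from the literature.

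An informal account is in §2 and the programming model is in §3. Related work follows in §6 and a conclusion in §7. The appendix contains the remaining proofs.

## 2 The Reduction on an Example

Consider Treiber's stack with hazard pointers, in the optimized form of Michael [2002]. The shared pointer `ToS` is initially `NULL`.

```
push(input):                        pop():
  node = new Node();                  loop {
  node->data = input;                   top = ToS;
  loop {                                if (top == NULL) return EMPTY;
    top = ToS;                          protect(top, 0);
    node->next = top;                   if (top != ToS) continue;    // (B)
    if (CAS(&ToS, top, node)) // (A)    next = top->next;
      break;                            if (CAS(&ToS, top, next)) {  // (C)
  }                                       output = top->data;
                                          retire(top); unprotect(0);
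                                          return output;
                                      } }
```

The `push` operation protects nothing. After it reads `top`, the node may be popped, freed, reallocated, and pushed again. The test at (A) then succeeds, and a pointer obtained before the free becomes a link of the stack. This does no harm. Nevertheless, following that link is a pointer race in the sense of Meyer and Wolff [2019], who report that their verification fails on this program.

We look at the scenario without reuse. There, `top` holds a freed address $a$, and `ToS` holds a younger address $b$. Suppose the two were never allocated at the same time and were never found to differ. Suppose also that the SMR specification would have permitted the same frees had they been equal. Then replacing $a$ by $b$ throughout gives a real computation in which (A) succeeds. We call this an *ABA step*.

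**Theorem 2.1 (Proven by Theorem 4.10).** *For a monotone SMR specification and a program without use-after-free, steps without reuse together with ABA steps generate exactly the traces of the program.*

In the example, the ABA step achieves nothing new. Had the thread read `ToS` just before (A), it would have reached the same state without any reuse. The delayed computation also leaves open every future ABA that the original one leaves open. We say that it *covers* the original.

**Theorem 2.2 (Proven by Theorem 4.12).** *For a monotone SMR specification, the computations with at most $k$ reallocations cover all computations if and only if they cover those with at most $k+1$ reallocations. Being covered includes having no use-after-free.*

## 3 Programs and Reclamation Specifications

We use the sequentially consistent model of Meyer and Wolff [2019].

**Memory.** There is an infinite set of addresses, each with selectors $a.\mathtt{next}$ and $a.\mathtt{data}$. Pointer variables $p,q$ and $\mathtt{next}$ selectors hold an address or the value $\mathtt{seg}$, which also represents `NULL`. Data variables $x,y$ and $\mathtt{data}$ selectors range over an arbitrary separate domain. Initially, pointer variables hold $\mathtt{seg}$, data variables hold $0$, and no selector is defined.

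**Programs.** The commands of a program $D$ are:

- the assignments $p:=q$, $p:=q.\mathtt{next}$, $p.\mathtt{next}:=q$, $x:=\mathtt{op}(\bar y)$, $x:=q.\mathtt{data}$, and $p.\mathtt{data}:=x$,
- assertions of $p=q$, of $p\ne q$, and of conditions on data variables,
- the allocation $p:=\mathtt{malloc}$, and
- $\mathtt{enter}\ \mathit{func}(\bar p,\bar x)$ and $\mathtt{exit}$, which delimit calls to SMR functions such as $\mathtt{retire}(p)$.

The control flow is any deterministic transition system over pairs of a thread and a command. This accommodates atomic blocks and unboundedly many threads.

**Semantics.** A *computation* $\tau$ is a finite sequence of enabled actions. An action is either $\mathtt{free}(a)$ or a triple of a thread, a command, and the resulting memory update. We write $m_\tau$ for the memory after $\tau$ and $\mathit{ctrl}(\tau)$ for the control state. Frees do not change the control state.

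An address is *live* if it has been allocated and not freed since. It is *retired* if it has been passed to $\mathtt{retire}$ and not freed since. The *history* $H(\tau)$ lists the calls with their threads and argument values, the exits with their threads, and the frees.

Assignments and assertions behave as usual. A pointer that is dereferenced or retired must hold an address. Other calls may receive $\mathtt{seg}$; forbidding this does not affect §4. An allocation picks any address $a$ that is not live and any datum $d$, and performs $[p\mapsto a,\ a.\mathtt{next}\mapsto\mathtt{seg},\ a.\mathtt{data}\mapsto d]$. It is a *reallocation* if $a$ was allocated before. The action $\mathtt{free}(a)$ makes the selectors of $a$ undefined.

We write $[\![D]\!]$ for the set of all computations, and use three subsets:

- $[\![D]\!]_k$ contains the computations with at most $k$ reallocations,
- $[\![D]\!]_{\mathit{one}}$ contains those that reallocate at most one address, arbitrarily often, and
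- $[\![D]\!]_{\mathit{gc}}$ contains those without frees.

Thus $[\![D]\!]_{\mathit{gc}}\subseteq[\![D]\!]_0\subseteq[\![D]\!]_1\subseteq[\![D]\!]_{\mathit{one}}$.

**SMR specifications.** A specification is a prefix-closed set $\mathcal G$ of histories that contains $\epsilon$ and is closed under appending calls and exits. The action $\mathtt{free}(a)$ is enabled after $\tau$ if $a$ is retired and $H(\tau).\mathtt{free}(a)\in\mathcal G$. Hence $H(\tau)\in\mathcal G$ for every computation. In the terms of Meyer and Wolff, this is the observer $\mathcal O_{\mathit{Base}}\times\mathcal O$, where $\mathcal G$ is the specification of $\mathcal O$.

An *address map* is a function from addresses to addresses, not necessarily injective. It fixes all other values and acts on actions and histories by replacing each address.

**Definition 3.1 (Monotonicity).** $\mathcal G$ is *monotone* if $f(h)\in\mathcal G$ implies $h\in\mathcal G$, for all histories $h$ and address maps $f$.

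That is, identifying addresses never repairs a violation.

The HP observer of Meyer and Wolff keeps a location $\ell\in\{0,\dots,4\}$ for each thread $t$, index $i$, and address $v$. The initial location is $0$, and location $4$ is never left. Below $4$, the only changes are the following.

| Event | Effect |
|---|---|
| $\mathtt{protect}(t,v,i)$ | $0\mapsto1$ |
| $\mathtt{exit}(t)$ | $1\mapsto2$ |
| $\mathtt{retire}(t',v)$ for any $t'$ | $2\mapsto3$ |
| $\mathtt{free}(v)$ | $3\mapsto4$ |
| $\mathtt{unprotect}(t,i)$, or $\mathtt{protect}(t,a,i)$ with $a\ne v$ | $\ell\mapsto0$ |

A history is in $\mathcal G$ if no location reaches $4$. The EBR observer has no index, and has $\mathtt{leaveQ}(t)$ in the first row and $\mathtt{enterQ}(t)$ in the last.

**Lemma 3.2.** *The HP and EBR specifications are monotone.*

*Proof.* Each event acts on $0<\dots<4$ as an order-preserving function. Moreover, the function of an event $u$ at $v$ is pointwise at most the function of $f(u)$ at $f(v)$. Indeed, the two differ only if $u$ mentions some $a\ne v$ with $f(a)=f(v)$. In that case a reset or the identity is replaced by a function that never decreases the location. By induction, the location of $h$ at $v$ is at most that of $f(h)$ at $f(v)$. ∎

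*From now on, $\mathcal G$ is monotone.*

**Definition 3.3 (Safety).** A computation is *safe* if every address it dereferences or retires is live at that moment. A set of computations is *memory safe* if all its members are safe.

In a safe computation, retired addresses are live.

**Validity and similarity.** To compare results, we recall two notions of Meyer and Wolff. Initially all pointer variables are *valid*. A pointer assignment copies validity from right to left. An allocation of $a$ to $p$ validates $p$ and $a.\mathtt{next}$. A free of $a$ invalidates $a.\mathtt{next}$ and all pointers holding $a$. An assertion $p=q$ validates both pointers if one is valid.

By induction, in a safe computation every valid selector belongs to a live address, and every valid pointer holds $\mathtt{seg}$ or a live address. A computation that never dereferences or retires an invalid pointer is therefore safe. The converse fails for the stack of §2.

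Two computations are *similar*, $\tau\sim\sigma$, if they agree on the control state, the data variables, the set of valid pointers, the values of these pointers, and the data at the addresses they hold. We write $X\sim Y$ if each member of either set is similar to a member of the other.

## 4 Reusing Memory on Demand

Section 4.1 determines when addresses can be identified in retrospect. Section 4.2 turns this into a way of generating computations. Section 4.3 introduces covering, and Section 4.4 proves the reduction results.

### 4.1 Folding Computations

The program can tell two addresses apart in two ways: by holding both allocated at once, or by comparing them.

**Definition 4.1 (Foldings).** Distinct addresses $a,b$ are in *conflict* in $\sigma$, written $a\mathrel{\#_\sigma}b$, if both are live after some prefix of $\sigma$, or if $\sigma$ executes an assertion $p\ne q$ on the values $a$ and $b$. An address map $f$ is *conflict-free* for $\sigma$ if $a\mathrel{\#_\sigma}b$ implies $f(a)\ne f(b)$. It is a *folding* of $\sigma$ if, in addition, $f(H(\sigma))\in\mathcal G$.

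Every permutation $\pi$ is a folding: apply monotonicity with $\pi^{-1}$.

Next, we relate the states reached by two computations. The *visible* addresses $\mathit{vis}(\sigma)$ are those that are live, held by a variable, or held by a selector of a live address.

**Definition 4.2 (Matching).** Let $\sigma$ and $\tau$ be safe. An address map $\mu$ *matches* $\sigma$ to $\tau$ if

1. $\mathit{ctrl}(\sigma)=\mathit{ctrl}(\tau)$, and $m_\tau(z)=\mu(m_\sigma(z))$ for all variables $z$,
2. $\mu$ maps the live addresses of $\sigma$ bijectively to those of $\tau$, and likewise the retired addresses, and
3. $m_\tau(\mu(a).s)=\mu(m_\sigma(a.s))$ for all addresses $a$ live in $\sigma$ and both selectors $s$.

It *preserves validity* if corresponding pointers are valid in both computations or in neither.

Matching depends only on the values of $\mu$ on $\mathit{vis}(\sigma)$, and these values lie in $\mathit{vis}(\tau)$. A freed address may be mapped to a live one. The next two lemmas are proven in Appendix A.

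**Lemma 4.3 (Steps).** *Let $\mu$ match $\sigma$ to $\tau$, and let $\sigma.\mathit{act}$ be a safe computation.*

*(a) If $\mathit{act}$ is an assignment, enter, or exit, then $\mu(\mathit{act})$ is the unique action enabled after $\tau$ with that thread and command.*

*(b) If $\tau.\mu(\mathit{act})$ is a computation, then it is safe and $\mu$ matches $\sigma.\mathit{act}$ to it. If $\mu$ preserved validity before the step, it does so afterwards.*

**Lemma 4.4 (Folding).** *Let $f$ be a folding of a safe computation $\sigma$. Then $f(\sigma)$ is a safe computation, and $f$ matches $\sigma$ to $f(\sigma)$ and preserves validity. The conflicts of $f(\sigma)$ are exactly the images of the conflicts of $\sigma$.*

### 4.2 Lazy Computations

We write $[a\mapsto b]$ for the address map that sends $a$ to $b$ and fixes all other addresses.

**Definition 4.5 (Lazy Steps).** A safe computation $\sigma$ has two kinds of *lazy steps*.

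- **(Plain)** $\sigma\Rightarrow\sigma.\mathit{act}$, if $\sigma.\mathit{act}$ is a computation and $\mathit{act}$ allocates no address that occurs in $\sigma$.
- **(ABA)** $\sigma\Rightarrow e(\sigma).(t,\mathtt{assert}\ p=q,\varnothing)$, if the control flow permits this command, $p$ and $q$ hold distinct addresses $a$ and $b$, and $e=[a\mapsto b]$ is a folding of $\sigma$.

The set $[\![D]\!]_{\mathit{lazy}}$ contains everything reachable from $\epsilon$ by lazy steps.

By Lemma 4.4, the result of an ABA step is a safe computation. So $[\![D]\!]_{\mathit{lazy}}\subseteq[\![D]\!]$. The number of reallocations is the number of allocations minus the number of distinct allocated addresses. Hence a plain step adds no reallocation, and an ABA step adds at most one.

**Example 4.6.** Suppose $\sigma$ allocates $a$ to $p$, retires and frees $a$, and then allocates $b$ to $q$. An assertion $p=q$ can be passed by an ABA step. If $b$ is instead allocated before $a$ is freed, the final memory is the same, but $a$ and $b$ are in conflict and the step is unavailable.

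### 4.3 Covering

The example shows that the memory alone does not determine future ABAs. A computation that is to replace another must not have additional conflicts. It must also permit at least the same frees, however addresses are identified later.

**Definition 4.7 (Covering).** A safe computation $\tau$ is *covered* by a safe computation $\sigma$, written $\tau\sqsubseteq\sigma$, if there is an address map $\mu$ such that:

- **(C1)** $\mu$ matches $\sigma$ to $\tau$.
- **(C2)** For $a,b\in\mathit{vis}(\sigma)$, $a\mathrel{\#_\sigma}b$ implies $\mu(a)\mathrel{\#_\tau}\mu(b)$.
- **(C3)** Whenever $f$ is conflict-free for $\tau$ and $w$ is a history with $f(H(\tau)).w\in\mathcal G$, there is a map $g$ that agrees with $f\circ\mu$ on $\mathit{vis}(\sigma)$ and satisfies $g(H(\sigma)).w\in\mathcal G$.

The covering is *strong* if $\mu$ also preserves validity. For sets, $X\sqsubseteq Y$ means that every member of $X$ is safe and is covered by some member of $Y$.

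The definition refers to the final states, conflicts, and histories of the two computations. It does not refer to further steps of the program. For HP and EBR, (C3) can be established by comparing observer locations, as in Appendix B.

**Lemma 4.8.** *Covering and strong covering are reflexive and transitive. If $\sigma$ strongly covers $\tau$, then $\tau\sim\pi(\sigma)$ for some permutation $\pi$.*

The proof is in Appendix A. The next lemma is the core of the reduction. However much reuse $\tau$ contains, one lazy step suffices to follow its next action.

**Lemma 4.9 (Simulation).** *Let $\tau\sqsubseteq\sigma$ and let $\tau.\mathit{act}$ be a computation. Then there is a lazy step $\sigma\Rightarrow\sigma'$ such that $\sigma'$ is unsafe or $\tau.\mathit{act}\sqsubseteq\sigma'$. The step is a free if $\mathit{act}$ is a free, and otherwise has the thread and command of $\mathit{act}$. The same holds for strong covering.*

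*Proof.* Let $\mu$ witness $\tau\sqsubseteq\sigma$.

*Step 1: identify one pair if needed.* Suppose $\mathit{act}$ asserts $p=q$, but $p$ and $q$ hold different values $a,b$ after $\sigma$. By (C1) we have $\mu(a)=\mu(b)$, so both are visible addresses. Put $e=[a\mapsto b]$. Then $\mu\circ e=\mu$.

By (C2), $a$ and $b$ are not in conflict, so $e$ is conflict-free. Apply (C3) with $f=\mathit{id}$ and $w=\epsilon$. The resulting $g$ has $g(a)=g(b)$, so $g(e(H(\sigma)))=g(H(\sigma))\in\mathcal G$. Monotonicity gives $e(H(\sigma))\in\mathcal G$. Thus $e$ is a folding, and the ABA step is available.

We claim that $\mu$ also witnesses $\tau\sqsubseteq e(\sigma)$. By Lemma 4.4, $e$ matches $\sigma$ to $e(\sigma)$ and preserves validity. Together with $\mu\circ e=\mu$, this gives (C1), and also preservation of validity in the strong case. Moreover, $\mathit{vis}(e(\sigma))=\mathit{vis}(\sigma)\setminus\{a\}$.

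A conflict between visible addresses of $e(\sigma)$ is the image of a conflict of $\sigma$. The addresses of that conflict are visible in $\sigma$, because $e$ moves only the visible address $a$. This gives (C2). Finally, every $g$ supplied by (C3) for $\sigma$ satisfies $g\circ e=g$, so it also serves for $e(\sigma)$.

In this case we replace $\sigma$ by $e(\sigma)$ for the rest of the proof. Appending the assertion will complete the ABA step. In all other cases the step will be plain.

*Step 2: choose the action.* We find an action $\mathit{act}'$, enabled after $\sigma$, that is unsafe or satisfies $\mu(\mathit{act}')=\mathit{act}$.

- *Assignment, enter, or exit.* The command is enabled after $\sigma$, since a pointer variable holds an address there exactly if it does after $\tau$. If the action is safe, Lemma 4.3(a) applies.
- *Assertion.* Take $\mathit{act}'=\mathit{act}$. A data condition holds by (C1). A pointer equality holds by Step 1. A pointer disequality holds because values with different images are different.
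- *Allocation of $x$.* Take an address $c$ that does not occur in $\sigma$ and redefine $\mu(c)=x$. This does not affect (C1)–(C3). Allocate $c$ with the same datum.
- *Free of $x$.* Let $a$ be the retired address of $\sigma$ with $\mu(a)=x$. Condition (C3), with $f=\mathit{id}$ and $w=\mathtt{free}(x)$, gives $g$ with $g(H(\sigma).\mathtt{free}(a))\in\mathcal G$. By monotonicity, $\mathtt{free}(a)$ is enabled.

Put $\sigma'=\sigma.\mathit{act}'$ and $\tau'=\tau.\mathit{act}$. If $\sigma'$ is unsafe, we are done.

*Step 3: restore the covering.* Lemma 4.3(b) shows that $\tau'$ is safe and gives (C1), including validity in the strong case. The only address that can have become visible is the newly allocated $c$.

For (C2), conflicts already present in $\sigma$ do not involve $c$. If their addresses are visible in $\sigma'$, they were visible in $\sigma$, and so their images are in conflict. A new conflict is either between $c$ and another live address, or between the operands of a disequality. In the first case the images are distinct and live in $\tau'$. In the second case they are the operands of $\mathit{act}$. Either way they are in conflict in $\tau'$.

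For (C3), let $f$ be conflict-free for $\tau'$, and hence for $\tau$, with $f(H(\tau')).w\in\mathcal G$. Let $u$ be the event of $\mathit{act}'$, or $\epsilon$ if there is none. Its addresses are visible in $\sigma$, and $H(\tau')=H(\tau).\mu(u)$. Apply (C3) for $\tau\sqsubseteq\sigma$ to the continuation $f(\mu(u)).w$. The resulting $g$ satisfies $g(u)=f(\mu(u))$, so $g(H(\sigma')).w\in\mathcal G$. In the case of an allocation, redefine $g(c)=f(\mu(c))$. This keeps the membership, since $c$ does not occur in $H(\sigma')$. ∎

### 4.4 Reduction Results

The *trace* of a computation lists, for each action other than a free, the thread, the command, and the values of the data variables afterwards. Foldings do not change traces, so an infinite sequence of lazy steps also has a trace. An infinite computation is an infinite sequence of actions whose finite prefixes are computations. By an *ABA* of a computation we mean an executed assertion $p=q$ with an invalid operand.

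**Theorem 4.10 (Reuse on Demand).** *Let $\mathcal G$ be monotone. Then $[\![D]\!]$ is memory safe if and only if $[\![D]\!]_{\mathit{lazy}}$ is. In that case:*

*(a) Every computation with $r$ ABAs is similar to a lazy computation with the same trace and at most $r$ reallocations. In particular, $[\![D]\!]\sim[\![D]\!]_{\mathit{lazy}}$.*

*(b) The traces of infinite computations are exactly the traces of infinite sequences of lazy steps from $\epsilon$.*

*Proof.* Lazy computations are computations, which gives one direction of the equivalence. Now let $[\![D]\!]_{\mathit{lazy}}$ be memory safe. Starting from $\epsilon\sqsubseteq\epsilon$, apply the strong form of Lemma 4.9 along a computation $\tau$. The unsafe alternative never occurs. So $\tau$ is safe and is strongly covered by a lazy $\sigma$ with the same trace.

(a) The two addresses of an ABA step are not in conflict, so one of them is not live. The pointer holding it is invalid, and it is therefore invalid at the corresponding assertion of $\tau$. Hence there are at most $r$ ABA steps. Lemma 4.8 gives $\tau\sim\pi(\sigma)$. Permutations preserve lazy steps, traces, and the number of reallocations.

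(b) The same construction turns an infinite computation into an infinite sequence of lazy steps. Conversely, let $\epsilon=\sigma_0\Rightarrow\sigma_1\Rightarrow\cdots$. Fix distinct addresses $a_1,a_2,\dots$, and rename the addresses of each $\sigma_n$ to these in order of first occurrence. This yields computations.

For a fixed $j$ and $n\ge j$, consider the finitely many address occurrences in the first $j$ actions of $\sigma_n$, partitioned by equality. The partition can only become coarser as $n$ grows, so it stabilizes. It determines the first $j$ actions of the renamed computation. The renamed computations thus converge to an infinite computation with the required trace. ∎

We turn to cutoffs, beginning with a statement for arbitrary sets of computations.

**Proposition 4.11.** *Let $\mathcal G$ be monotone, and let $X$ be a memory safe set of computations that contains $\epsilon$. Then $[\![D]\!]\sqsubseteq X$ if and only if the result of every lazy step from $X$ is safe and covered by a member of $X$. The same holds for strong covering.*

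*Proof.* The condition is necessary because lazy steps produce computations. For sufficiency we use induction on computations, starting from $\epsilon\sqsubseteq\epsilon$. Let $\tau\sqsubseteq\sigma\in X$ and let $\tau.\mathit{act}$ be a computation. Take the step $\sigma\Rightarrow\sigma'$ from Lemma 4.9. By assumption, $\sigma'$ is safe and $\sigma'\sqsubseteq\rho$ for some $\rho\in X$. So $\tau.\mathit{act}\sqsubseteq\sigma'\sqsubseteq\rho$, and Lemma 4.8 applies. ∎

Taking $X=[\![D]\!]_{\mathit{one}}$ characterizes when one address covers all computations. Counting reallocations gives our main result.

**Theorem 4.12 (Cutoff Criterion).** *Let $\mathcal G$ be monotone. For every program $D$ and every $k\ge0$, the following are equivalent:*

*(i) $[\![D]\!]\sqsubseteq[\![D]\!]_k$.*

*(ii) $[\![D]\!]_{k+1}\sqsubseteq[\![D]\!]_k$.*

*(iii) $[\![D]\!]_k$ is memory safe, and the result of every ABA step from $[\![D]\!]_k$ is covered by a member of $[\![D]\!]_k$.*

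*The equivalence also holds for strong covering, and then each condition implies $[\![D]\!]\sim[\![D]\!]_k$.*

*Proof.* Condition (i) implies (ii) by inclusion. Condition (ii) implies (iii), because $[\![D]\!]_{k+1}$ contains $[\![D]\!]_k$ and the results of its ABA steps.

Assume (iii). Plain steps stay in $[\![D]\!]_k$, where their results are safe and cover themselves. The results of ABA steps are covered by assumption. Proposition 4.11 gives (i). The last claim follows from Lemma 4.8, as $[\![D]\!]_k$ is closed under permutations. ∎

We call the least $k$ satisfying these conditions, if there is one, the *cutoff* of $D$. For $k=0$, condition (iii) considers only computations without reuse, followed by one final ABA step.

**Corollary 4.13.** *Let $\mathcal G$ be monotone. If $D$ has cutoff zero, then $[\![D]\!]$ is memory safe and reaches the same pairs of control state and data-variable valuation as $[\![D]\!]_{\mathit{gc}}$. If $[\![D]\!]_0$ is memory safe and has no ABA steps, then $D$ has the same finite and infinite traces with and without frees.*

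*Proof.* Deleting the frees from a safe computation without reallocations gives a computation with the same trace. Indeed, all accesses go to live addresses, and all allocations return addresses not allocated before. Now apply Theorem 4.12 for the first claim and Theorem 4.10 for the second. ∎

A ghost data variable can record all invocations and responses. A program with cutoff zero is therefore linearizable exactly if it is linearizable under garbage collection. The second claim applies in particular if $[\![D]\!]_0$ is memory safe and no thread in it is ever about to compare an invalid pointer. It then also transfers progress properties such as lock-freedom.

### 4.5 Limits of the Reduction

One may ask whether Theorem 4.12 holds with similarity in place of covering. It does not, even if one looks ahead by any fixed number of reusable addresses.

**Proposition 4.14.** *Under HP or EBR, for every $n\ge1$ there are single-threaded programs $D_n$ and $D_n'$ that never dereference or retire an invalid pointer and satisfy the following.*

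*(a) $D_n$ has cutoff $n$, and one of its locations is reachable only by reallocating $n$ distinct addresses.*

*(b) $D_n$ and $D_n'$ have the same computations that reallocate fewer than $n$ addresses. Each of these is similar to a computation without reallocations.*

*(c) $[\![D_n']\!]\sim[\![D_n']\!]_0$.*

*Proof.* The program $D_n$ has locations $L_0,\dots,L_n$. The only command at $L_{j-1}$ is $\mathtt{assert}\ p_j=q_j$, and it leads to $L_j$. The program starts by choosing a branch.

- Branch $0$ allocates $p_1,\dots,p_n$, retires them, allocates $q_1,\dots,q_n$, and goes to $L_0$.
- Branch $j$, for $1\le j<n$, allocates $p_{j+1},\dots,p_n$ and $q_1,\dots,q_n$. It then retires $p_{j+1},\dots,p_n$, sets $p_i:=q_i$ for $i\le j$, and goes to $L_j$.

The program $D_n'$ is $D_n$ without the assertion at $L_{n-1}$.

Branch $j\ge1$ cannot pass $L_j$, since $p_{j+1}$ and $q_{j+1}$ were live together. So $L_n$ is reached only through Branch $0$, with each $q_i$ reallocating the address of $p_i$. This is possible, and the $n$ addresses are distinct. Hence the cutoff is at least $n$. A lazy computation has at most $n$ ABA steps, and lazy computations cover all computations by the proof of Theorem 4.10. This proves (a) and the first claim of (b).

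Consider a computation that does not reach $L_n$. If it passes no assertion, Theorem 4.10(a) gives a similar one without reallocations. Otherwise it took Branch $0$ and is at some $L_j$ with $1\le j<n$. Its valid variables are all $q_i$, the $p_i$ with $i\le j$, and the remaining $p_i$ whose allocation has not been freed.

Run Branch $j$ with the same addresses and data for these variables. Give new addresses to the other $p_i$, and free those addresses at the end. The result is similar and has no reallocations. This proves the rest of (b), and (c). ∎

For $n\ge2$, we have $[\![D_n']\!]\sim[\![D_n']\!]_{\mathit{one}}$, while the same statement fails for $D_n$. So no condition that depends only on the computations with a fixed number of reusable addresses can be both necessary and sufficient for the conclusion of Meyer and Wolff [2019].

Monotonicity cannot simply be dropped either. Let $\mathcal G$ permit $\mathtt{free}(a)$ only after some call $\mathtt{ok}(a)$, and consider

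$$p:=\mathtt{malloc};\ \mathtt{ok}(p);\ \mathtt{retire}(p);\ q:=\mathtt{malloc};\ \mathtt{retire}(q);\ x:=q.\mathtt{data}.$$

Its lazy computations have no reallocations and are safe. But if $q$ reuses the address of $p$, that address can be freed before the read.

### 4.6 Optimistic Reads

Some algorithms read through dangling pointers on purpose and discard the result after a later check. Meyer and Wolff [2019, Appendix B] leave such reads out, expecting them to endanger their reduction.

We add *optimistic* versions of $p:=q.\mathtt{next}$ and $x:=q.\mathtt{data}$. If $q$ is valid, they are ordinary reads. If $q$ is invalid, they assign an arbitrary value of the right type, and a receiving pointer becomes invalid. They never count as unsafe. This over-approximates whatever the freed or reused cell contains.

**Proposition 4.15.** *With optimistic reads and monotone $\mathcal G$, Theorem 4.10 and the strong-covering form of Theorem 4.12 continue to hold.*

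The proof is in Appendix A.

## 5 Applications

We apply the criterion to two HP benchmarks of Meyer and Wolff [2019], for any number of threads. Initialization and each CAS are atomic blocks, and all other commands interleave freely. In the stack, the loop-local variables `top` and `next` are reset to $\mathtt{seg}$ when an iteration ends, which models their scope. The code of the queue and both proofs are in Appendix B.

**Proposition 5.1.** *The optimized Treiber stack with hazard pointers has cutoff zero.*

**Proposition 5.2.** *Michael&Scott's queue with hazard pointers has cutoff zero, even for strong covering. In particular, $[\![D]\!]\sim[\![D]\!]_0$.*

Both programs compare dangling pointers, and the stack also dereferences invalid ones. Each proof first locates the possible ABA steps, by reasoning without reuse. It then reschedules the thread that takes the step. For the stack, the thread delays its read. For the queue, it retries whenever the shared pointer changes.

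## 6 Related Work

**Reductions of memory reuse.** Haziza et al. [2016] introduced validity and pointer races, and reduced pointer race free programs to garbage collection. Their races include comparisons of invalid pointers. For programs with such comparisons, or with optimistic reads, they reduce to an ownership-respecting semantics that still reuses memory. Meyer and Wolff [2020] obtain a reduction to garbage collection in the presence of SMR, again without equality tests on invalid pointers. They widen its scope by first making the program more atomic. Wolff et al. [2024] likewise justify fresh allocation by ruling out comparisons of dangling pointers.

The closest result is that of Meyer and Wolff [2019]: if $[\![D]\!]_{\mathit{one}}$ is free from pointer races and harmful ABAs and the observer supports elision, then $[\![D]\!]\sim[\![D]\!]_{\mathit{one}}$. We take from them the model, the observers, and similarity. We also owe them the ideas of comparing the continuations an observer allows and of rescheduling a thread to avoid an ABA.

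For monotone specifications, Theorem 4.10 needs no hypothesis on ABAs and asks only for the absence of use-after-free. Theorem 4.12 is an equivalence, holds for every $k$, and counts reallocations in place of addresses. The two sets of hypotheses differ in form, however. Their harmlessness condition may use a different witness for each address, whereas covering uses one witness for all. We do not claim that harmlessness implies a finite cutoff, or that elision support implies monotonicity. Memory safe programs without a finite cutoff remain within Theorem 4.10.

**Convergence and delayed choices.** Raising a resource bound until the reachable states converge has been studied for context switches [Liu and Wahl 2018] and for message queues [Liu et al. 2019]. There, too, a plateau of abstract states need not imply convergence. Delaying aliasing or address choices is known from symbolic execution [Khurshid et al. 2003] and from C memory models [Kang et al. 2015]. Our conflicts resemble the interference graphs of register allocation [Chaitin et al. 1981].

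**Proofs of individual data structures.** Program logics verify clients of SMR algorithms directly [Parkinson et al. 2007; Gotsman et al. 2013; Jung et al. 2023]. The correctness of our two examples is known. What §5 adds is that the reduction applies to their unmodified code. Its arguments follow the ideas of moving actions [Lipton 1975] and of deleting failed loop iterations [Flanagan et al. 2004].

## 7 Conclusion and Future Work

Under a monotone SMR specification, a memory safe program observes reuse one pair of addresses at a time. This gives an exact way of generating its traces, and an exact criterion for covering its computations with a bounded number of reallocations.

We have not implemented the criterion. It remains to build a thread-modular check for it, and to find conditions under which cutoff zero preserves progress properties when ABA steps are present.

## References

- G. Chaitin, M. Auslander, A. Chandra, J. Cocke, M. Hopkins, and P. Markstein. 1981. Register allocation via coloring. *Computer Languages* 6.
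- C. Flanagan, S. Freund, and S. Qadeer. 2004. Exploiting purity for atomicity. *ISSTA*.
- K. Fraser. 2004. *Practical lock-freedom*. PhD thesis, University of Cambridge.
- A. Gotsman, N. Rinetzky, and H. Yang. 2013. Verifying concurrent memory reclamation algorithms with grace. *ESOP*.
- F. Haziza, L. Holík, R. Meyer, and S. Wolff. 2016. Pointer race freedom. *VMCAI*. arXiv:1511.00184.
- J. Jung, J. Lee, J. Choi, J. Kim, S. Park, and J. Kang. 2023. Modular verification of safe memory reclamation in concurrent separation logic. *PACMPL* 7, OOPSLA2.
- J. Kang, C.-K. Hur, W. Mansky, D. Garbuzov, S. Zdancewic, and V. Vafeiadis. 2015. A formal C memory model supporting integer-pointer casts. *PLDI*.
- S. Khurshid, C. Păsăreanu, and W. Visser. 2003. Generalized symbolic execution for model checking and testing. *TACAS*.
- R. Lipton. 1975. Reduction: A method of proving properties of parallel programs. *CACM* 18.
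- P. Liu and T. Wahl. 2018. CUBA: Interprocedural context-unbounded analysis of concurrent programs. *PLDI*. arXiv:1804.04766.
- P. Liu, T. Wahl, and A. Lal. 2019. Verifying asynchronous event-driven programs using partial abstract transformers. *CAV*. arXiv:1905.09996.
- R. Meyer and S. Wolff. 2019. Decoupling lock-free data structures from memory reclamation for static analysis. *PACMPL* 3, POPL. Extended version: arXiv:1810.10807.
- R. Meyer and S. Wolff. 2020. Pointer life cycle types for lock-free data structures with memory reclamation. *PACMPL* 4, POPL. arXiv:1910.11714.
- M. Michael. 2002. Safe memory reclamation for dynamic lock-free objects using atomic reads and writes. *PODC*.
- M. Michael and M. Scott. 1996. Simple, fast, and practical non-blocking and blocking concurrent queue algorithms. *PODC*.
- M. Parkinson, R. Bornat, and P. O'Hearn. 2007. Modular verification of a non-blocking stack. *POPL*.
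- S. Wolff, E. Gupta, Z. Esen, H. Hojjat, P. Rümmer, and T. Wies. 2024. Arithmetizing shape analysis. arXiv:2408.09037.

## A Remaining Proofs for the Reduction

**Proof of Lemma 4.3.** (a) The control states agree. Since $\mathit{act}$ is safe, each operand is a variable or a selector of a live address. Its counterpart after $\tau$ therefore holds the $\mu$-image of its value. The map $\mu$ sends addresses to addresses and fixes all other values. So the command is enabled after $\tau$, and its uniquely determined update is the image of the update of $\mathit{act}$.

(b) Any address that $\mu(\mathit{act})$ dereferences or retires is the image of a live address, so the action is safe. We check that matching is maintained.

- A write stores a value in $\sigma$ and its image in $\tau$. If it writes $a.s$, no other live address of $\sigma$ has the image $\mu(a)$, so the other equations are unaffected.
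- If $a$ is allocated, then $\mu(a)$ was not live in $\tau$, since $\mu(\mathit{act})$ is enabled. The bijection thus extends to $a$, and the initial contents correspond.
- A retire adds $a$ and $\mu(a)$ to the retired addresses. A free removes them from the retired and the live addresses.
- The remaining actions change neither the memory nor these sets.

Assignments, allocations, and assertions change the validity of corresponding pointers in the same way. For $\mathtt{free}(a)$, recall that valid pointers hold $\mathtt{seg}$ or live addresses, and that $\mu$ is injective on live addresses. So a valid pointer holds $a$ exactly if its counterpart holds $\mu(a)$. The two frees thus invalidate corresponding pointers. ∎

**Proof of Lemma 4.4.** The map $f$ is a folding of every prefix of $\sigma$, and it matches $\epsilon$ to $\epsilon$. We proceed by induction. By Lemma 4.3(b), it suffices to show that $f(\mathit{act})$ is enabled after $f(\rho)$, for each prefix $\rho.\mathit{act}$ of $\sigma$.

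For assignments, enters, and exits this is Lemma 4.3(a). Data conditions and pointer equalities are preserved by any address map. Pointer disequalities are preserved because $f$ is conflict-free.

If $\mathit{act}$ allocates $a$, then $a$ is in conflict with every address live after $\rho$. So $f(a)$ is not live after $f(\rho)$. If $\mathit{act}$ frees $a$, then $f(a)$ is retired by matching, and $f(H(\rho.\mathit{act}))\in\mathcal G$ by prefix closure.

Finally, $f$ maps the live addresses bijectively after each prefix, and it maps the operands of each disequality to the operands of its image. This gives the claim on conflicts. ∎

**Proof of Lemma 4.8.** For reflexivity, take $\mu=\mathit{id}$ and $g=f$.

For transitivity, let $\mu$ witness $\tau\sqsubseteq\sigma$ and let $\nu$ witness $\sigma\sqsubseteq\rho$. Since $\nu$ maps $\mathit{vis}(\rho)$ into $\mathit{vis}(\sigma)$, the map $\mu\circ\nu$ satisfies (C1) and (C2). It preserves validity if both maps do.

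For (C3), take $f$ and $w$ for $\tau$, and obtain $g$ from the first covering. Let $g'$ agree with $g$ on $\mathit{vis}(\sigma)$. Let it send the other addresses occurring in $\sigma$ to pairwise distinct addresses that occur neither in $g(\mathit{vis}(\sigma))$ nor in $w$.

Sending these new addresses back to the corresponding values of $g$ turns $g'(H(\sigma)).w$ into $g(H(\sigma)).w$. So $g'(H(\sigma)).w\in\mathcal G$ by monotonicity. Moreover, $g'$ is conflict-free for $\sigma$. For two visible addresses this follows from (C2) and the choice of $f$, and otherwise it holds by construction. The second covering, applied to $g'$ and $w$, yields the required map, which agrees with $f\circ\mu\circ\nu$ on $\mathit{vis}(\rho)$.

For the last claim, let $\pi$ be a permutation that agrees with $\mu$ on the finitely many live addresses of $\sigma$. The part of the memory that similarity inspects mentions only live addresses. As $\mu$ matches and preserves validity, we get $\tau\sim\pi(\sigma)$. ∎

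**Proof of Proposition 4.15.** We use only matchings that preserve validity. Related computations then agree on whether an optimistic read goes through a valid pointer. If it does, it is an ordinary read, so consider the other case.

Valid pointers still hold $\mathtt{seg}$ or live addresses. Lemma 4.3(b) holds as for an assignment. In Lemma 4.4, the image of the read is enabled because every value is allowed.

In Lemma 4.9, if $\tau$ reads a datum or $\mathtt{seg}$, let $\sigma$ read the same value. If $\tau$ reads an address $x$, let $\sigma$ read an address $c$ that does not occur in $\sigma$, and redefine $\mu(c)=x$. Step 3 applies as for an allocation, except that $c$ is not live and has no conflicts.

An ABA step still adds at most one reallocation. The proofs of Lemma 4.8, Theorem 4.10, Proposition 4.11, and Theorem 4.12 are otherwise unchanged. ∎

## B Proofs for the Applications

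We use the following consequence of the HP observer.

**(P)** Suppose thread $t$ has returned from protecting $a$ with index $i$. Suppose $a$ is live and not retired at some later moment before $t$ uses index $i$ again. Then $a$ stays live until $t$ uses index $i$ again.

Indeed, the location is at least $2$ at that moment. A free needs a preceding retire, which raises the location to $3$.

Both proofs construct a covering computation by the next lemma.

**Lemma B.1.** *Under HP, let $\sigma\Rightarrow\sigma'$ be an ABA step with $e=[a\mapsto b]$. Let $\rho$ be a safe sequence of actions without reallocations that obeys the semantics, except possibly for the test of $\mathcal G$ at frees. Assume:*

1. *$\rho$ ends in $\mathit{ctrl}(\sigma')$. It has the live and retired addresses of $\sigma$, and the memory of $\sigma$ except that some pointers hold $b$ instead of $a$.*
2. *Every conflict of $\rho$ is a conflict of $\sigma$.*
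3. *For every folding $g$ of $\sigma$, we have $g(H(\rho))\in\mathcal G$. If moreover $g(a)=g(b)$, then each observer location after $g(H(\rho))$ is at most the corresponding one after $g(H(\sigma))$.*

*Then $\rho\in[\![D]\!]_0$, and $e$ witnesses $\sigma'\sqsubseteq\rho$.*

*Proof.* Assumption 3 with $g=\mathit{id}$ shows that $\rho$ is a computation. Assumptions 1 and 2, together with Lemma 4.4, give (C1) and (C2).

For (C3), take $f$ and $w$ for $\sigma'$ and put $g=f\circ e$. This is a folding of $\sigma$ with $g(a)=g(b)$ and $g(H(\sigma)).w\in\mathcal G$. Events preserve the order of locations, so Assumption 3 gives $g(H(\rho)).w\in\mathcal G$. ∎

The constructions below add, delete, or move only complete `protect` calls of one thread $t$ with index $0$. This leaves the locations of all other thread–index pairs unchanged. For another index of $t$, note that $\mathtt{exit}(t)$ matters only at location $1$, which occurs only during a call with that index. So it suffices to check Assumption 3 for $(t,0)$.

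### B.1 The Stack

**Proof of Proposition 5.1.** We verify condition (iii) of Theorem 4.12. First, the following hold along every computation in $[\![D]\!]_0$.

- The nodes reachable from `ToS` form a `NULL`-terminated list of live nodes that are not retired.
- A node is private to its allocating thread until (A) inserts it. It is removed at most once, by (C), and never returns. Only the removing thread retires it.
- After (B) succeeds, `top` is live until the thread's next `protect` or `unprotect`.

These follow by simultaneous induction. The third item is (P). When (A) succeeds, `node->next` equals `ToS`. When (C) succeeds, `top` is the first node and `next` is its successor, because `next` fields are written only in private nodes.

All dereferences and retires go through a private node or a validated `top`. So $[\![D]\!]_0$ is memory safe. At (C), distinct addresses are both live and hence in conflict. ABA steps can therefore occur only at (A) and (B). Let thread $t$ take such a step from $\sigma$, with `top` holding $a$ and `ToS` holding $b$.

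*At (A).* Remove the two assignments of the current iteration of $t$. Execute them at the end, where they use $b$, and append the assertion. No other thread reads `top` or the private node. The history and the conflicts are unchanged, so Lemma B.1 applies.

*At (B).* Remove the current iteration of $t$, and every earlier `pop` iteration of $t$ that failed at (B) or (C). At the end, let $t$ read `ToS`, pass the `NULL` test, protect $b$, and pass (B). Call the result $\rho$. The removed iterations write only `top` and `next`, and the completed ones reset these variables. So Assumptions 1 and 2 hold.

Let $g$ be a folding of $\sigma$, and consider the locations for $(t,0)$. Before the appended actions, $\rho$ uses this pair only in successful `pop` iterations, each of which ends with `unprotect`. In $g(H(\rho))$, such an iteration starts at location $0$ and sees the same events as in $g(H(\sigma))$. Its locations are thus at most those in $g(H(\sigma))$ and never reach $4$. Between these iterations the locations are $0$.

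At the end of $\rho$, the location is $2$ for $g(b)$ and $0$ for all other addresses. At the end of $\sigma$, it is at least $2$ for $g(a)$. This gives Assumption 3. ∎

### B.2 The Queue

Initially, `Head` and `Tail` point to one dummy node whose `next` field is `NULL`.

```
enqueue(input):
  node = new Node(); node->data = input; node->next = NULL;
  loop {
    tail = Tail; protect(tail, 0); if (tail != Tail) continue;   // (V)
    next = tail->next; if (tail != Tail) continue;
    if (next != NULL) { CAS(&Tail, tail, next); continue; }
    if (CAS(&tail->next, next, node)) break;
  }
  CAS(&Tail, tail, node); unprotect(0);

dequeue():
  loop {
    head = Head; protect(head, 0); if (head != Head) continue;   // (V)
    tail = Tail; next = head->next; protect(next, 1);
    if (head != Head) continue;
    if (next == NULL) return EMPTY;
    if (head == tail) { CAS(&Tail, tail, next); continue; }
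    output = next->data;
    if (CAS(&Head, head, next)) {
      retire(head); unprotect(0); unprotect(1); return output;
  } }
```

**Proof of Proposition 5.2.** We use the list invariants of Michael and Scott [1996, §3.1], for computations without frees. The list is connected, nodes are inserted only after its last node, and nodes are removed only from its front. `Head` points to the first node, and `Tail` points to a node in the list.

Deleting frees transfers these invariants to every safe computation in $[\![D]\!]_0$. The code retires only removed nodes, so list nodes and private nodes are live and not retired. It also never changes a non-`NULL` `next` field.

By (P), a pointer that has passed (V) stays live while it is used. In `dequeue`, a non-`NULL` `next` is in the list when the second test of `Head` succeeds, so (P) applies to it as well. Hence no safe computation in $[\![D]\!]_0$ has an unsafe next action, and $[\![D]\!]_0$ is memory safe.

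Outside (V), every pointer comparison involves `NULL`, or two live addresses, or is the test `head == tail`. In the last case, both addresses were live when `tail` was read. So ABA steps occur only at (V).

Let thread $t$ take such a step from $\sigma$. Write $p$ for its local pointer, which holds $a$, and $S$ for the shared pointer, which holds $b$. We construct $\rho$ in three stages.

1. Move the current `protect` call of $t$, with its exit, to directly after the read $p:=S$.
2. Directly after every later action that changes $S$, let $t$ fail (V), read $S$ again, and complete another `protect`. The control flow permits this, since a write to $S$ ends its atomic block.
3. Append the successful assertion $p=S$.

Only $p$ is written differently, so Assumption 1 of Lemma B.1 holds. Each inserted failure compares the old and the new value of $S$. Both are live at that moment, so Assumption 2 holds.

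Let $g$ be a folding of $\sigma$, and consider the locations for $(t,0)$. At the read $p:=S$, the location for $g(a)$ is not $3$. Otherwise some $y$ with $g(y)=g(a)$ would have been retired and not freed since. This $y$ would be live, and different from $a$ because $a$ is not retired. That contradicts $g$ being conflict-free.

So after the moved call, the location is $2$ for the image of the value of $S$ and $0$ for all other addresses. A retire does not change this, because a retired address is live and differs from the value of $S$, and thus has a different image. A free does not change it either. When $S$ changes, the inserted call restores the same situation for the new value.

Hence $g(H(\rho))\in\mathcal G$. At the end, the location is $2$ for $g(b)$ and $0$ elsewhere. After $g(H(\sigma))$, it is at least $2$ for $g(a)$. This gives Assumption 3, and Lemma B.1 applies.

It remains to see that the covering is strong. In a safe computation without reallocations, an invalid pointer variable holds a freed address. So $S$ is always valid. The construction therefore affects only the validity of $p$, and $p$ is valid after the final assertion in both computations. Theorem 4.12 completes the proof. ∎
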